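\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Forward-Douglas--Rachford-Forward Splitting\\ and the Exact Price of Not Lifting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of finding a zero of $A+B+C$, where $A$ and $B$ are maximal monotone and $C$ is monotone and Lipschitz. For this problem, Ryu and V\~u proposed forward-Douglas--Rachford-forward (FDRF) splitting, which iterates on a single vector. They showed that it can diverge and turned to a method that stores more vectors. We determine what is lost by storing only one. Among all fixed-coefficient methods that store one vector and evaluate $r\ge2$ resolvents per iteration, the optimal number of iterations to reach and keep a residual $\eps$ is
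\[
\Theta\big(\eps^{-1-1/(2r-1)}\log(1/\eps)\big).
\]
The lower bound allows any number of evaluations of $C$ and arbitrary coefficients depending on $\eps$. The upper bound is attained by FDRF with a regularized resolvent and $r-2$ extra correction steps. Thus the price of not lifting is polynomial: for $r=2$, one vector requires order $\eps^{-4/3}\log(1/\eps)$ iterations, whereas $O(\eps^{-1}\log(1/\eps))$ suffice with two. We then show that FDRF without regularization converges weakly with step sizes of order $n^{-1/2}$ whenever $A+B$ is maximal. A single example rules out every constant step size and every other power decay.
\end{abstract}

\section{Introduction}

Douglas--Rachford (DR) splitting \cite{LM} finds a zero of the sum of two maximal monotone operators. Forward-backward-forward (FBF) splitting \cite{Tseng} does the same when one of the two is Lipschitz and is accessed by direct evaluation. Both methods pass a single vector from one iteration to the next. In the terminology of \cite{Ryu}, they use no \emph{lifting}.

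Ryu and V\~u \cite{RV} looked for a common extension of DR and FBF to two maximal monotone operators plus a monotone Lipschitz one. Their natural candidate, FDRF, uses no lifting, but they found that it can diverge. Their second method, forward-reflected-Douglas--Rachford (FRDR), always converges but carries additional vectors. So do the methods in \cite{CP,RT,AMTT,DTT}. This leaves open how well the problem can be solved with one vector, and whether something better than FDRF was missed.

In this work, we answer both questions for methods with fixed coefficients. We show that a regularized FDRF solves every instance to any prescribed accuracy, and we prove a matching lower bound for all such methods without lifting. The bounds agree up to a constant factor for every number of resolvent evaluations per iteration. We also show how to make the original FDRF converge by changing only its step sizes.

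Section~\ref{s:problem} defines the problem and the class of methods, and Section~\ref{s:prelim} collects two lemmas. Section~\ref{s:upper} presents regularized FDRF and proves the upper bound. Section~\ref{s:lower} proves the lower bound, which is the main result. Section~\ref{s:steps} treats FDRF with decreasing step sizes. Section~\ref{s:compare} discusses lifted methods.

\section{Problem Statement, Contribution, and Prior Work}\label{s:problem}

Let $\HH$ be a real Hilbert space. The problem is to
\begin{equation}\label{e:prob}
\text{find $x\in\HH$ such that}\quad 0\in Ax+Bx+Cx
\end{equation}
under the assumptions of \cite{RV}:
\begin{itemize}
\item[(A1)] $A,B\colon\HH\rightrightarrows\HH$ are maximal monotone.
\item[(A2)] $C\colon\HH\to\HH$ is monotone and $1$-Lipschitz.
\item[(A3)] $\zer(A+B+C)\neq\varnothing$.
\end{itemize}
The Lipschitz constant $1$ is a normalization, since all three operators can be divided by the same positive number. With $J_{\gamma A}=(\Id+\gamma A)^{-1}$, the method of Ryu and V\~u reads
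\begin{equation}\tag{FDRF}\label{e:FDRF}
\begin{cases}
x_n=J_{\gamma B}z_n\\
y_n=J_{\gamma A}(2x_n-z_n-\gamma Cx_n)\\
z_{n+1}=z_n+y_n-x_n-\gamma(Cy_n-Cx_n).
\end{cases}
\end{equation}

A \emph{Kuhn--Tucker pair} is a pair $(x_\star,u_\star)$ with $u_\star\in Bx_\star$ and $-u_\star\in(A+C)x_\star$. One exists by (A3). The \emph{residual} of two points $(x,u)\in\gra B$ and $(y,v)\in\gra(A+C)$ is
\[
\|x-y\|+\|u+v\|.
\]
It is computable, and if it vanishes then $x$ solves \eqref{e:prob}. An evaluation $w=J_{\gamma B}w'$ produces the point $(w,(w'-w)/\gamma)\in\gra B$. An evaluation $w=J_{\gamma A}w'$ produces the point $(w,(w'-w)/\gamma+Cw)\in\gra(A+C)$.

\begin{definition}\label{d:scheme}
A \emph{scheme without lifting} is a finite list of instructions
\[
w_0=z,\qquad w_k=O_k\Big(\sum_{j<k}\alpha_{kj}w_j\Big)\quad(k=1,\dots,M),\qquad Tz=\sum_{j\le M}\alpha_jw_j,
\]
where each $O_k$ is one of $J_{\gamma_kA}$, $J_{\gamma_kB}$, and $C$. The real coefficients and the step sizes $\gamma_k>0$ do not depend on the operators. One resolvent of $A$ and one resolvent of $B$ are marked, and $\res(z)$ denotes the residual of the two points that they produce.

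The scheme \emph{attains accuracy $\eps$ in $N$ iterations} if, for every instance of (A1)--(A3) and every Kuhn--Tucker pair, the iterates $z_0=0$, $z_{n+1}=Tz_n$ satisfy
\[
\res(z_n)\le\eps\,\|(x_\star,u_\star)\|\qquad\text{for all }n\ge N.
\]
We write $N_r(\eps)$ for the least such $N$ over all schemes with at most $r$ resolvent instructions.
\end{definition}

The scheme may depend on $\eps$ in any way. Evaluations of $C$ are not counted, and the fixed points of $T$ need not encode exact solutions. Our main contribution is that, for each $r\ge2$,
\begin{equation}\label{e:main}
N_r(\eps)=\Theta\big(\eps^{-1-1/(2r-1)}\log(1/\eps)\big)\qquad\text{as }\eps\to0.
\end{equation}
Our second contribution concerns the possibility, left open after \cite[Theorem 4.2]{RV}, that \eqref{e:FDRF} converges if $\gamma$ is chosen with full knowledge of the operators. We show that this fails for constant step sizes. However, one explicit decreasing sequence works for all instances with $A+B$ maximal.

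Lifting was first studied by Ryu \cite{Ryu}. Malitsky and Tam \cite{MT} and Morin, Banert, and Giselsson \cite{MBG} determined how many vectors a frugal splitting needs in order to encode the solutions as fixed points. Those bounds do not detect the difficulty of \eqref{e:prob}, because FDRF is already a fixed-point encoding with one vector \cite[Lemma 4.1]{RV}. When $C$ is cocoercive, the method of Davis and Yin \cite{DY} converges without lifting. We know of no published complexity lower bound that separates lifted from unlifted methods for \eqref{e:prob}.

Several ingredients of our proofs come from earlier work. The regularization is of the self-dual type studied by Goebel \cite{Goebel} and Wang \cite{Wang}. For $r=2$, its size is dictated by the step size condition of \cite[Theorem 4.1(i)]{RV} for cocoercive $B$. Treating the inner steps as a relative error in DR is in the spirit of \cite{EY}. Lower bounds for stationary iterations by means of linear test problems appear in \cite{ASS,GPDO} and in the theory of order barriers \cite{WHN}. The way we change the step size within DR is taken from \cite{DY}; see also \cite{LT,ADT}. The condition $\sum_n\gamma_n^2=\infty$, and its use together with monotonicity of the residual, go back to Br\'ezis and Lions \cite{BL}.

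\section{Preliminaries}\label{s:prelim}

We use the following standard facts, all of which are in \cite{BC}. Resolvents of maximal monotone operators are firmly nonexpansive with full domain. The graph of a maximal monotone operator is sequentially closed in the weak $\times$ strong topology. Adding a monotone Lipschitz operator with full domain preserves maximality. A maximal and strongly monotone operator has exactly one zero. Under (A1) and (A2), the operator
\begin{equation}\label{e:KT}
\mathcal K(y,u)=\big((A+C)y+u\big)\times\big(B^{-1}u-y\big)
\end{equation}
is maximal monotone on $\HH\times\HH$, and its zeros are the Kuhn--Tucker pairs. We use Young's inequality in the form
\begin{equation}\label{e:young}
\|w-h\|^2\le\frac{\|w\|^2}{1-\tau}+\frac{\|h\|^2}{\tau},\qquad \tau\in\left]0,1\right[.
\end{equation}

The first lemma is the energy identity of DR with an error $h$. The error enters only next to the dual variable $u$.

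\begin{lemma}\label{l:energy}
Let $\gamma>0$, and suppose that $y+\gamma v=x-\gamma u+h$ and $x^++\gamma u^+=x-\gamma v$. Then, for all $\hat x,\hat u\in\HH$,
\begin{multline*}
\|x^+-\hat x\|^2+\gamma^2\|u^+-\hat u\|^2+2\gamma\scal{x^+-\hat x}{u^+-\hat u}+2\gamma\scal{y-\hat x}{v+\hat u}\\
=\|x-\hat x\|^2+\|\gamma(u-\hat u)-h\|^2-\|x-y\|^2.
\end{multline*}
\end{lemma}

\begin{proof}
The hypotheses are unchanged if we subtract $\hat x$ from $x,y,x^+$, subtract $\hat u$ from $u,u^+$, and add $\hat u$ to $v$. So let $\hat x=\hat u=0$. The left-hand side equals
\[
\|x-\gamma v\|^2+2\gamma\scal yv=\|x\|^2+\|x-y-\gamma v\|^2-\|x-y\|^2,
\]
and $x-y-\gamma v=\gamma u-h$.
\end{proof}

The second lemma is an elementary Remez-type inequality. It transfers a bound on a rational function from a segment to other points of the complex plane.

\begin{lemma}\label{l:remez}
Let $p$ and $q$ be complex polynomials of degree at most $k$, let $q(\zeta)\ne0$, and let $\omega_j$ be the roots of $q$, with multiplicity. Let $I$ be a segment of length at least $\rho/4>0$ in the closed disc with center $\zeta$ and radius $\rho$. If $|p|\le M|q|$ on $I$, then
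\[
|p(\zeta)|+\rho|p'(\zeta)|\le K_k\,M\,|q(\zeta)|\prod_j\Big(1+\frac{\rho}{|\zeta-\omega_j|}\Big),
\]
where $K_k$ depends only on $k$.
\end{lemma}

\begin{proof}
We may assume $k\ge1$. Lagrange interpolation at $k+1$ equally spaced points of $I$ gives $|p|\le(k+1)(8k)^k\max_I|p|$ on the disc. By Cauchy's estimate, the same bound holds for $\rho|p'(\zeta)|$. Finally, $|\zeta'-\omega_j|\le|\zeta-\omega_j|+\rho$ for $\zeta'\in I$, so $\max_I|q|\le|q(\zeta)|\prod_j(1+\rho/|\zeta-\omega_j|)$.
\end{proof}

\section{Regularized FDRF: Convergent in General}\label{s:upper}

Fix $r\ge2$ and $\gamma\in\left]0,1/4\right]$, and set
\[
m=r-1,\qquad \delta=8\gamma^{2r-1}\le\frac18,\qquad \beta=\frac{\gamma+\delta}{1+\gamma\delta}.
\]
We consider the iteration
\begin{equation}\tag{R-FDRF}\label{e:RFDRF}
\begin{cases}
x_n=J_{\beta B}\big(z_n/(1+\gamma\delta)\big),\qquad u_n=\big(z_n/(1+\gamma\delta)-x_n\big)/\beta\\
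y_n^0=\bar x_n=x_n+\delta u_n\\
y_n^j=J_{\gamma A}(2\bar x_n-z_n-\gamma Cy_n^{j-1}),\qquad j=1,\dots,m\\
z_{n+1}=z_n+y_n^m-\bar x_n-\gamma(Cy_n^m-Cy_n^{m-1}).
\end{cases}
\end{equation}
This is a scheme without lifting, with $r$ resolvents and $r$ evaluations of $C$. We mark the resolvents that give $x_n$ and $y_n^m$. For $r=2$, it has the same cost per iteration as \eqref{e:FDRF}, and replacing $\delta$ with $0$ gives \eqref{e:FDRF}.

\begin{theorem}\label{t:upper}
Assume \textup{(A1)--(A3)}. Let $(x_\star,u_\star)$ be a Kuhn--Tucker pair and $z_0=0$. Then \eqref{e:RFDRF} satisfies
\[
\res(z_n)\le\Big(2\delta+\frac6\gamma\,2^{-\gamma\delta n/2}\Big)\|(x_\star,u_\star)\|\qquad\text{for all }n\ge0.
\]
Consequently, $N_r(\eps)=O\big(\eps^{-1-1/(2r-1)}\log(1/\eps)\big)$.
\end{theorem}

\begin{proof}
Define $B_\delta$ by
\[
\gra B_\delta=\{(x+\delta u,\,u+\delta x):(x,u)\in\gra B\}.
\]
Let $(x,u)$ be the difference of two points of $\gra B$, and let $(\bar x,\bar u)=(x+\delta u,u+\delta x)$. Then
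\begin{align*}
\scal{\bar x}{\bar u}&=(1+\delta^2)\scal xu+\delta(\|x\|^2+\|u\|^2),\\
\|\bar x\|^2+\|\bar u\|^2&=4\delta\scal xu+(1+\delta^2)(\|x\|^2+\|u\|^2).
\end{align*}
Since $\scal xu\ge0$, we get
\begin{equation}\label{e:reg}
2\scal{\bar x}{\bar u}\ge\delta(\|\bar x\|^2+\|\bar u\|^2).
\end{equation}
So $B_\delta$ is single-valued, Lipschitz, and strongly monotone. Its domain is the range of $\Id+\delta B$, which is $\HH$. Hence $A+C+B_\delta$ has a unique zero $\bar x_\delta$. Set $\bar u_\delta=B_\delta\bar x_\delta$ and $z_\delta=\bar x_\delta+\gamma\bar u_\delta$, and let $p_\delta=(x_\delta,u_\delta)\in\gra B$ be the point corresponding to $(\bar x_\delta,\bar u_\delta)$.

Write $p_\star=(x_\star,u_\star)$. Monotonicity of $A+C$ gives
\[
\scal{x_\delta-x_\star+\delta u_\delta}{u_\delta-u_\star+\delta x_\delta}\le0.
\]
Expanding and using monotonicity of $B$, we get $\scal{p_\delta}{p_\delta-p_\star}\le-\delta\scal{x_\delta}{u_\delta}\le\frac\delta2\|p_\delta\|^2$. Therefore
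\begin{equation}\label{e:path}
\|p_\delta\|\le\frac{\|p_\star\|}{1-\delta/2}\le\frac{16}{15}\|p_\star\|.
\end{equation}

We now turn to the iteration. Set
\[
\bar u_n=u_n+\delta x_n,\qquad y_n=y_n^m,\qquad d_n=\bar x_n-y_n,\qquad h_n=\gamma(Cy_n^m-Cy_n^{m-1}),
\]
and let $v_n\in(A+C)y_n$ be the value produced by the last resolvent. Then $(\bar x_n,\bar u_n)\in\gra B_\delta$ and
\[
z_n=\bar x_n+\gamma\bar u_n,\qquad y_n+\gamma v_n=\bar x_n-\gamma\bar u_n+h_n,\qquad z_{n+1}=\bar x_n-\gamma v_n.
\]
The inner loop iterates a $\gamma$-Lipschitz map. Thus $\|h_n\|\le\gamma^m\|y_n^1-y_n^0\|$ and
\[
\|d_n\|\ge\Big(1-\frac\gamma{1-\gamma}\Big)\|y_n^1-y_n^0\|\ge\frac23\|y_n^1-y_n^0\|.
\]
So $\|h_n\|\le\eta\|d_n\|$ with $\eta=2\gamma^m\le1/2$. Note that $\delta=2\gamma\eta^2$.

Define
\[
V_n=\|\bar x_n-\bar x_\delta\|^2+\frac{\gamma^2}{1-\eta^2}\|\bar u_n-\bar u_\delta\|^2.
\]
We apply Lemma~\ref{l:energy} with $(\hat x,\hat u)=(\bar x_\delta,\bar u_\delta)$. Using \eqref{e:reg} and monotonicity of $A+C$, we get
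\begin{multline}\label{e:onestep}
(1+\gamma\delta)\|\bar x_{n+1}-\bar x_\delta\|^2+(\gamma^2+\gamma\delta)\|\bar u_{n+1}-\bar u_\delta\|^2\\
\le\|\bar x_n-\bar x_\delta\|^2+\|\gamma(\bar u_n-\bar u_\delta)-h_n\|^2-\|d_n\|^2.
\end{multline}
By \eqref{e:young} with $\tau=\eta^2$, the right-hand side is at most $V_n$. The left-hand side is at least $(1+\gamma\delta)V_{n+1}$, because
\[
(1+\delta/\gamma)(1-\eta^2)=1+\eta^2(1-2\eta^2)\ge1+2\gamma^2\eta^2=1+\gamma\delta.
\]
Hence $V_n\le(1+\gamma\delta)^{-n}V_0\le2^{-\gamma\delta n}V_0$. Monotonicity of $B_\delta$ gives $\frac34V_n\le\|z_n-z_\delta\|^2\le2V_n$. So, for every starting point,
\begin{equation}\label{e:linear}
\|z_n-z_\delta\|^2\le\tfrac83\,2^{-\gamma\delta n}\|z_0-z_\delta\|^2.
\end{equation}

It remains to bound the residual. The right-hand side of \eqref{e:onestep} is nonnegative, so $\|d_n\|^2\le2V_n+2\eta^2\|d_n\|^2$ and $\|d_n\|\le2\sqrt{V_n}$. We also have
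\[
x_n-y_n=d_n-\delta u_n,\qquad u_n+v_n=\frac{d_n+h_n}\gamma-\delta x_n,\qquad \|(x_n,u_n)-p_\delta\|\le\frac{\sqrt{V_n}}{\gamma(1-\delta)}.
\]
Together with \eqref{e:path}, these give $\res(z_n)\le2\delta\|p_\star\|+4\sqrt{V_n}/\gamma$. Since $z_0=0$ and $z_\delta=(1+\gamma\delta)x_\delta+(\gamma+\delta)u_\delta$, we have $V_0\le\frac43\|z_\delta\|^2\le2\|p_\star\|^2$. This proves the first claim.

For small $\eps$, choose $\gamma=(\eps/32)^{1/(2r-1)}$, so that $\delta=\eps/4$. Then $\res(z_n)\le\eps\|p_\star\|$ whenever $n\ge\frac8{\gamma\eps}\log_2\frac{12}{\gamma\eps}$.
\end{proof}

Letting $\gamma$ tend to zero in stages gives an exact solution, still with one stored vector and with no further assumption.

\begin{corollary}\label{c:strong}
Assume \textup{(A1)--(A3)} and let $z_0\in\HH$. For $j=2,3,\dots$, perform $\lceil4/(\gamma\delta)\rceil$ iterations of \eqref{e:RFDRF} with $\gamma=2^{-j}$, each stage continuing from the last $z$. Then $x_n\to x_\star$ strongly, where $(x_\star,u_\star)$ is the Kuhn--Tucker pair of least norm.
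\end{corollary}

\begin{proof}
We have $-\delta p_\delta\in\mathcal K(\bar x_\delta,u_\delta)$. So every weak cluster point of $p_\delta$ as $\delta\to0$ is a Kuhn--Tucker pair. By \eqref{e:path}, $p_\delta\to(x_\star,u_\star)$ strongly, and thus $z_\delta\to x_\star$.

Let $e_j$ be the value of $\|z-z_\delta\|$ at the start of stage $j$. By \eqref{e:linear}, this distance is at most $2e_j$ during the stage and at most $e_j/2$ at its end. Hence $e_{j+1}\le e_j/2+o(1)$, so $e_j\to0$. Finally, $\|x_n-x_\delta\|\le\|z_n-z_\delta\|$ because $J_{\beta B}$ is nonexpansive.
\end{proof}

\section{Regularized FDRF: Optimal without Lifting}\label{s:lower}

No scheme without lifting improves on Theorem~\ref{t:upper} by more than a constant factor.

\begin{theorem}\label{t:lower}
For every $r\ge2$, there are $c_r,\eps_r>0$ such that
\[
N_r(\eps)\ge c_r\,\eps^{-1-1/(2r-1)}\log(1/\eps)\qquad\text{for all }\eps\in\left]0,\eps_r\right].
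\]
The bound holds even if the scheme is only required to work when $\HH=\RR^2$, $A$ and $B$ are affine, and $C$ is the rotation by a right angle.
\end{theorem}

On the test problems below, the linear part of a scheme is multiplication by one complex number $t$. Accuracy forces $t$ to be close to $1$ when $A+B+C$ is singular. Stability then forces the derivative of $t$ to be almost real there. This derivative is, up to a small error, a rational function with at most $r$ poles. The rotation $C$ separates the poles due to $A$ from the mirror images of the poles due to $B$, and such a function can be almost real only if it is small. A small derivative means slow convergence.

\begin{proof}
Fix a scheme with at most $r$ resolvents that attains accuracy $\eps$ in $N$ iterations. Throughout, $K$ denotes a positive constant that depends only on $r$ and may change from line to line, and $\eps$ is sufficiently small in terms of $r$. Set
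\[
L=\eps^{-1/(2r-1)}\le\eps^{-1/3}.
\]

\medskip\noindent\emph{Step 1: Test problems.}
Identify $\RR^2$ with $\CC$. Call $(a,b)\in\CC^2$ \emph{admissible} if $\re a\ge0$ and $\re b\ge0$. For such a pair, let
\[
\sigma=a+b+i,\qquad Ax=ax-\sigma,\qquad Bx=bx,\qquad Cx=ix.
\]
Then (A1)--(A3) hold, and $(1,b)$ is a Kuhn--Tucker pair.

Let $D_A(a)=\prod(1+\gamma_ka)$, where the product is over the resolvents of $A$ in the scheme. Define $D_B(b)$ likewise, and let $D=D_AD_B$. We have $J_{\gamma A}w=(w+\gamma\sigma)/(1+\gamma a)$ and $J_{\gamma B}w=w/(1+\gamma b)$. By induction over the instructions, the iterate $z_n$ and the output $x_n$ of the marked resolvent of $B$ satisfy
\[
z_{n+1}=tz_n+\sigma f_0,\qquad x_n=f_1z_n+\sigma f_2.
\]
Here each of $t,f_0,f_1,f_2$ is a complex polynomial in $(a,b)$ of total degree at most $r$, divided by $D$. We write $1-t=P/D$. The error $\xi_n=1-x_n$ is
\begin{equation}\label{e:xi}
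\xi_n=\xi_0-\sigma f_0f_1\sum_{j<n}t^j,\qquad \xi_0=1-\sigma f_2.
\end{equation}

Any $(x,u)\in\gra B$ and $(y,v)\in\gra(A+C)$ satisfy $\sigma(x-1)=u+v+(a+i)(x-y)$. Hence, at every admissible point,
\begin{equation}\label{e:acc}
|\sigma|\,|\xi_n|\le\eps(1+|a|)(1+|b|)\qquad\text{for all }n\ge N.
\end{equation}
From here on we use only \eqref{e:xi}, \eqref{e:acc}, and the form of $t,f_0,f_1,f_2$. These facts are symmetric in $a$ and $b$.

\medskip\noindent\emph{Step 2: Slices and stability.}
For $\alpha\in[0,6L]$, let $\ell=\alpha+1/2$. The \emph{slice at $\alpha$} is the complex line
\[
a=i(\alpha-1/2),\qquad b=-i\ell+\sigma,\qquad\sigma\in\CC.
\]
On a slice, we regard all functions as functions of $\sigma$. A point of the slice is admissible if and only if $\re\sigma\ge0$. All roots of $D$ on the slice satisfy $|\sigma|\ge\ell$. Since $|a|\le\ell$ and $\ell\ge1/2$, \eqref{e:acc} gives
\begin{equation}\label{e:acc2}
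|\sigma|\,|\xi_n|\le12\eps\ell^2\qquad\text{if }n\ge N,\ \re\sigma\ge0,\ |\sigma|\le\ell/2.
\end{equation}
Note that $\eps\ell\le7\eps^{2/3}$ is small.

On the slice at $0$, we have $\xi_0=1$ at $\sigma=0$. Lemma~\ref{l:remez} with $\zeta=0$ and $\rho=s$ therefore gives
\begin{equation}\label{e:notsmall}
\max_{\sigma\in\theta[s/2,s]}|\xi_0|\ge1/K\qquad\text{whenever }|\theta|=1\text{ and }0<s\le1/4.
\end{equation}
If $f_0f_1$ were identically zero, then $\xi_N=\xi_0$. In that case, \eqref{e:notsmall} with $\theta=1$ and $s=1/4$ would contradict \eqref{e:acc2}. So $\sigma f_0f_1\ne0$ on a dense set of admissible points. At these points, $(\xi_n)$ is bounded by \eqref{e:acc}, and \eqref{e:xi} forces $|t|\le1$. By continuity,
\begin{equation}\label{e:stable}
|t|\le1\qquad\text{at all admissible points.}
\end{equation}
Where $t\ne1$, define $\xi_\infty=\xi_0-\sigma f_0f_1/(1-t)$, so that
\begin{equation}\label{e:geom}
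\xi_n=\xi_\infty+t^n(\xi_0-\xi_\infty).
\end{equation}
At admissible points with $t\ne1$, the Ces\`aro means of $\xi_n$ converge to $\xi_\infty$. So \eqref{e:acc2} holds there for $n=\infty$ as well.

\medskip\noindent\emph{Step 3: At $\sigma=0$, $t$ is close to $1$ and $t'$ is almost real.}
Fix a slice. Apply Lemma~\ref{l:remez} to $t$ with $I=[0,\ell/2]$ and $\rho=\ell$. By \eqref{e:stable}, this gives $|t|\le K$ for $|\sigma|\le\ell/2$. Cauchy's estimates yield
\begin{equation}\label{e:derivs}
|t'|\le K/\ell,\qquad|t''|\le K/\ell^2\qquad\text{for }|\sigma|\le\ell/4.
\end{equation}

We claim that there is $\sigma_0\in\CC$ with
\begin{equation}\label{e:zero}
t(\sigma_0)=1,\qquad|\sigma_0|\le K\eps\ell^2\le\ell/4.
\end{equation}
Suppose that $t\ne1$ on a disc $|\sigma|\le s$ with $0<s\le\ell/4$. Then $\xi_\infty$ is a quotient of polynomials of degree at most $2r+1$, and its denominator $DP$ has no root in this disc. It equals $1$ at $\sigma=0$, and by \eqref{e:acc2} its modulus is at most $24\eps\ell^2/s$ on $[s/2,s]$. Lemma~\ref{l:remez} with $\zeta=0$ and $\rho=s$ gives $s\le K\eps\ell^2$. Since $\eps\ell$ is small, the claim follows.

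Combining \eqref{e:derivs} and \eqref{e:zero}, we get
\begin{equation}\label{e:near1}
|1-t(0)|\le K\eps\ell.
\end{equation}
By \eqref{e:stable}, $\re t(\pm is)\le1$ for $s>0$. Taylor's formula then gives
\[
s\,|\im t'(0)|\le K\eps\ell+Ks^2/\ell^2\qquad\text{for }0<s\le\ell/4.
\]
The choice $s=\ell\sqrt{\eps\ell}$ yields
\begin{equation}\label{e:real}
|\im t'(0)|\le K\sqrt{\eps/\ell}.
\end{equation}

\medskip\noindent\emph{Step 4: The derivative is small.}
We now show that $|t'(0)|\le K/L$ on the slice at $0$. Parametrize the complex line $\sigma=0$ by
\[
a=\zeta-i/2,\qquad b=-\zeta-i/2,\qquad\zeta\in\CC.
\]
Exchanging $a$ and $b$ corresponds to $\zeta\mapsto-\zeta$. As a polynomial in $\zeta$, $D$ has at most $r$ roots. The \emph{$A$-roots} $i/2-1/\gamma_k$ lie on the line $\im\zeta=1/2$ in the open left half-plane. The \emph{$B$-roots} $-i/2+1/\gamma_k$ lie on the line $\im\zeta=-1/2$ in the open right half-plane. Define the rational functions of $\zeta$
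\[
\varphi_a=\frac{\partial_aP}D,\qquad\varphi_b=\frac{\partial_bP}D.
\]

The point $\zeta=i\alpha$ is the point $\sigma=0$ of the slice at $\alpha$. There we have $\varphi_b=-t'(0)+(1-t(0))D_B'/D_B$ and $|D_B'/D_B|\le r/\ell$. So \eqref{e:derivs}, \eqref{e:near1}, and \eqref{e:real} give, for $\alpha\in[0,6L]$,
\begin{equation}\label{e:phi}
|\varphi_b(i\alpha)+t'(0)|\le K\eps,\qquad|\varphi_b(i\alpha)|\le\frac K\ell,\qquad|\im\varphi_b(i\alpha)|\le K\sqrt{\frac\eps\ell}.
\end{equation}

By the pigeonhole principle, some circle $\Gamma$ with center $0$ and radius in $[L,2L]$ has distance at least $L/(2r+2)\ge1$ from all roots of $D$. Let $\Omega_A$ be the union of the open discs of radius $1/4$ around the $A$-roots inside $\Gamma$, and define $\Omega_B$ likewise. For a contour $\Lambda$, write
\[
\mathcal I_\Lambda(\varphi)=\frac1{2\pi i}\int_\Lambda\varphi(\zeta)\,\frac{d\zeta}\zeta.
\]
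The residue theorem gives
\begin{equation}\label{e:cauchy}
\varphi_b(0)=\mathcal I_\Gamma(\varphi_b)-\mathcal I_{\partial\Omega_A}(\varphi_b)-\mathcal I_{\partial\Omega_B}(\varphi_a)+\mathcal I_{\partial\Omega_B}(\varphi_a-\varphi_b).
\end{equation}
We bound each of the four terms by $K/L$. For $\zeta$ in the closure of $\Omega_A\cup\Omega_B$, write $\lambda=1+|\zeta|$. Then $\lambda\le3L$, and $1/|\zeta|\le5/\lambda$ because $|\zeta|\ge1/4$.

For the first term, apply Lemma~\ref{l:remez} to $\varphi_b$ with $I=i[L,2L]$ and $\rho=4L$. By \eqref{e:phi} and the choice of $\Gamma$, we get $|\varphi_b|\le K/L$ on $\Gamma$. Hence $|\mathcal I_\Gamma(\varphi_b)|\le K/L$.

For the second term, let $\Omega^-=\Omega_A\cap\{\re\zeta<0\}$ and
\[
\psi(\zeta)=\varphi_b(\zeta)-\overline{\varphi_b(-\bar\zeta)}.
\]
This is a quotient of polynomials of degree at most $2r$. The roots of its denominator are the roots $\omega$ of $D$ and their mirror images $-\bar\omega$. The mirror images lie in the open right half-plane or on the line $\im\zeta=-1/2$, so none is in the closure of $\Omega^-$. All roots of $D$ in $\Omega_A$ lie in $\Omega^-$. Therefore
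\[
\mathcal I_{\partial\Omega_A}(\varphi_b)=\mathcal I_{\partial\Omega^-}(\varphi_b)=\mathcal I_{\partial\Omega^-}(\psi).
\]
On the imaginary axis, $\psi=2i\im\varphi_b$. The part of $\partial\Omega^-$ on that axis lies in $i[1/4,3/4]$, where $|\psi|\le K\sqrt\eps$ by \eqref{e:phi}.

Any other point $\zeta\in\partial\Omega^-$ has distance at least $1/4$ from all roots of $D$. The same holds for their mirror images. Indeed, $\zeta$ is closer to each $A$-root than to its mirror image, and it has distance at least $3/4$ from the line $\im\zeta=-1/2$. Moreover, the midpoint of $\omega$ and $-\bar\omega$ is $\pm i/2$, so
\[
\max\{|\zeta-\omega|,|\zeta+\bar\omega|\}\ge\max\{1/4,|\zeta|-1/2\}\ge\lambda/7.
\]
Apply Lemma~\ref{l:remez} to $\psi$ with $I=i[\lambda,2\lambda]$ and $\rho=3\lambda$. Each pair $\{\omega,-\bar\omega\}$ contributes at most $K\lambda$ to the product, and there are at most $r$ pairs. With \eqref{e:phi}, we get $|\psi(\zeta)|\le K\sqrt{\eps/\lambda}\,\lambda^r$. Since $\partial\Omega^-$ has length at most $K$,
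\[
|\mathcal I_{\partial\Omega_A}(\varphi_b)|\le K\sqrt\eps\,L^{r-3/2}=K/L.
\]

The third term is the second one with the roles of $a$ and $b$ exchanged, so it obeys the same bound.

For the fourth term, let $p(\zeta)=P(\zeta-i/2,-\zeta-i/2)$, so that $\varphi_a-\varphi_b=p'/D$. A point $\zeta\in\partial\Omega_B$ has distance at least $1/4$ from the roots of $D$. By \eqref{e:near1}, $|p|\le K\eps\lambda|D|$ on $I=i[\lambda,2\lambda]$. The derivative bound of Lemma~\ref{l:remez} with $\rho=3\lambda$ gives $|p'(\zeta)/D(\zeta)|\le K\eps\lambda^r$. So the fourth term has modulus at most $K\eps L^{r-1}=KL^{-r}$.

By \eqref{e:cauchy}, $|\varphi_b(0)|\le K/L$. By \eqref{e:phi}, $|t'(0)|\le K/L$ on the slice at $0$.

\medskip\noindent\emph{Step 5: A slow instance.}
We stay on the slice at $0$, where $\ell=1/2$. By \eqref{e:derivs}, \eqref{e:zero}, and Step 4,
\[
|1-t(0)|\le|t'(0)|\,|\sigma_0|+K|\sigma_0|^2\le K\eps/L.
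\]
Choose $\theta\in\{i,-i\}$ with $\re(\theta t'(0))\ge0$. Let $s=\eps^{2/3}$, so that $s^2\le\eps/L$. On the admissible segment $\theta[s/2,s]$, Taylor's formula gives
\[
|t|\ge\re t\ge1-K\eps/L.
\]
By \eqref{e:notsmall}, this segment contains a point with $|\xi_0|\ge1/K$. At that point, \eqref{e:acc2} gives $|\xi_n|\le K\eps^{1/3}$ for all $n\ge N$. We have $t\ne1$ there, since otherwise $(\xi_n)$ would be a bounded arithmetic progression and hence constant. So $|\xi_\infty|\le K\eps^{1/3}$ as well, and \eqref{e:geom} yields
\[
(1-K\eps/L)^N\le|t|^N=\frac{|\xi_N-\xi_\infty|}{|\xi_0-\xi_\infty|}\le K\eps^{1/3}.
\]
Taking logarithms, we conclude that $N\ge c_r(L/\eps)\log(1/\eps)$.
\end{proof}

Theorems~\ref{t:upper} and~\ref{t:lower} together prove \eqref{e:main}. The proof uses an evaluation of $C$ only as multiplication by a complex constant. So the lower bound remains true if the scheme may also evaluate resolvents of $C$ any number of times.

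\section{Plain FDRF: Convergent with Decreasing Step Sizes}\label{s:steps}

In Section~\ref{s:upper}, the regularization absorbs the error $h$ in Lemma~\ref{l:energy}. A decrease of the step size can do the same, because it reduces the weight of the dual variable. Given $\gamma_{-1}\ge\gamma_0\ge\gamma_1\ge\dots>0$ and $z_0\in\HH$, consider
\begin{equation}\label{e:var}
\begin{cases}
x_n=J_{\gamma_{n-1}B}z_n,\qquad u_n=(z_n-x_n)/\gamma_{n-1}\\
y_n=J_{\gamma_nA}(x_n-\gamma_nu_n-\gamma_nCx_n)\\
z_{n+1}=y_n+\gamma_nu_n-\gamma_n(Cy_n-Cx_n).
\end{cases}
\end{equation}
With constant step sizes, this is \eqref{e:FDRF}. Let $v_n\in(A+C)y_n$ be the value produced by the resolvent of $A$. Tseng's condition for FBF is $\gamma^{-2}>1$. For FDRF, it suffices to impose this condition on the increments of $\gamma_n^{-2}$.

\begin{theorem}\label{t:var}
Assume \textup{(A1)--(A3)}, and let $\gamma_n^{-2}=\gamma_{n-1}^{-2}+\kappa$ with $\kappa>1$. Then \eqref{e:var} satisfies $\|x_n-y_n\|=o(n^{-1/2})$ and $u_n+v_n\to0$. If $A+B$ is maximal monotone, then $x_n$ and $y_n$ converge weakly to a point of $\zer(A+B+C)$.
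\end{theorem}

\begin{proof}
Let $d_n=x_n-y_n$ and $h_n=\gamma_n(Cy_n-Cx_n)$. Then $\|h_n\|\le\gamma_n\|d_n\|$ and
\[
y_n+\gamma_nv_n=x_n-\gamma_nu_n+h_n,\qquad x_{n+1}+\gamma_nu_{n+1}=x_n-\gamma_nv_n.
\]
For a Kuhn--Tucker pair, define $V_n=\|x_n-x_\star\|^2+\gamma_{n-1}^2\|u_n-u_\star\|^2$. Apply Lemma~\ref{l:energy}, and then \eqref{e:young} with $\tau=\kappa\gamma_n^2=1-\gamma_n^2/\gamma_{n-1}^2$. This gives
\[
V_{n+1}\le V_n-(1-1/\kappa)\|d_n\|^2.
\]
So $V_n$ converges, $x_n$ and $\gamma_{n-1}u_n$ are bounded, and $\sum_n\|d_n\|^2<\infty$.

We next show that $d_n/\gamma_n\to0$. For $(x,u)\in\gra B$, let
\[
S_\gamma(x,u)=x-J_{\gamma(A+C)}(x-\gamma u).
\]
This is the residual of DR for $A+C$ and $B$, so it is a firmly nonexpansive function of $x+\gamma u$ \cite{LM}. Its norm is nondecreasing in $\gamma$. Indeed, for $S=S_\gamma(x,u)$ and $S'=S_{\gamma'}(x,u)$, monotonicity of $A+C$ gives
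\[
0\le\scal{S/\gamma-S'/\gamma'}{S'-S}\le\big(\|S\|/\gamma-\|S'\|/\gamma'\big)\big(\|S'\|-\|S\|\big),
\]
which excludes $\|S'\|>\|S\|$ when $\gamma'\le\gamma$.

Set $R_n=S_{\gamma_n}(x_n,u_n)$ and $R_n^+=S_{\gamma_n}(x_{n+1},u_{n+1})$. Since $y_n=J_{\gamma_n(A+C)}(x_n-\gamma_nu_n+h_n)$, we have $\|R_n-d_n\|\le\|h_n\|$. As $\gamma_n\le\gamma_0<1$, it follows that
\[
(1-\gamma_0)\|d_n\|\le\|R_n\|\le2\|d_n\|.
\]
Moreover, $x_{n+1}+\gamma_nu_{n+1}=x_n+\gamma_nu_n-R_n+e_n$ with $\|e_n\|\le2\|h_n\|$. Firm nonexpansiveness gives $\|R_n^+-R_n\|^2\le\scal{R_n^+-R_n}{e_n-R_n}$, and therefore
\[
\|R_{n+1}\|^2\le\|R_n^+\|^2\le\|R_n\|^2+\|e_n\|^2\le\|R_n\|^2+4\gamma_n^2\|d_n\|^2.
\]
So $\rho_n=\|R_n\|^2/\gamma_n^2$ satisfies $\rho_{n+1}\le\rho_n+(4\kappa+8)\|d_n\|^2$ and hence converges. Its limit is $0$, because $\sum_n\gamma_n^2\rho_n<\infty$ and $\sum_n\gamma_n^2=\infty$. Thus $d_n/\gamma_n\to0$ and $u_n+v_n=(d_n+h_n)/\gamma_n\to0$.

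Now let $A+B$ be maximal, so that $A+B+C$ is maximal. Let $\bar x$ be a weak cluster point of $(x_n)$. For any $x\in\HH$, $u\in Bx$, and $v\in(A+C)x$,
\[
0\le\scal{v_n-v}{y_n-x}+\scal{u_n-u}{x_n-x}=\scal{u_n+v_n-u-v}{y_n-x}+\scal{\gamma_n(u_n-u)}{d_n/\gamma_n}.
\]
Passing to the limit gives $\scal{u+v}{x-\bar x}\ge0$. By maximality, $\bar x\in\zer(A+B+C)$.

Finally, let $\bar x$ and $\tilde x$ be two weak cluster points, and complete each to a Kuhn--Tucker pair. The difference of the two corresponding sequences $V_n$ converges. Since $\gamma_n\to0$ and $\gamma_{n-1}u_n$ is bounded, this shows that $\scal{x_n}{\bar x-\tilde x}$ converges. Hence $\bar x=\tilde x$.
\end{proof}

The order $n^{-1/2}$ of the step sizes is essentially forced.

\begin{theorem}\label{t:window}
There are operators satisfying \textup{(A1)--(A3)}, with $A+B$ maximal monotone, and a point $z_0$ with the following property. If $(\gamma_n)$ is nonincreasing and the sequence $(x_n)$ of \eqref{e:var} converges weakly to a solution, then
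\[
\sum_n\gamma_n^2=\infty\qquad\text{and}\qquad\gamma_n<8\sqrt{(\log n)/n}\quad\text{for all large }n.
\]
In particular, \eqref{e:FDRF} fails on this instance for every constant $\gamma>0$, and step sizes of order $n^{-\alpha}$ fail for every $\alpha\ge0$ other than $1/2$.
\end{theorem}

\begin{proof}
Let $\HH=\CC\times\ell^2(\CC)$, viewed as a real Hilbert space, and let $Cx=ix$. On the first factor, let $A=B=0$. On the second, let $A$ be the normal cone operator of $\{0\}$, as in \cite[Theorem 4.2]{RV}, and let $B$ be the skew-adjoint diagonal operator with entries $i2^j$, $j\ge1$. Then $A+B=A$ is maximal and $\zer(A+B+C)=\{0\}$. Let $z_0=(1,(2^{-j})_{j\ge1})$.

On the first factor, $|x_{n+1}|^2=(1-\gamma_n^2+\gamma_n^4)|x_n|^2$, and each multiplier is at least $3/4$. So convergence to $0$ requires $\sum_n\gamma_n^2=\infty$.

In coordinate $j$ of the second factor, write $\omega=2^{-j}$. There $y_n=0$, $x_n=-i\omega u_n$, and
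\[
u_{n+1}=\frac{1+\omega}{1-i\omega/\gamma_n}\,u_n,\qquad|u_0|\ge\frac\omega{1+\gamma_{-1}}.
\]
Given $n$, let $g=\min\{\gamma_n,1\}$, and choose $j$ with $g^2/4<\omega\le g^2/2$. Since $(1+\omega)^2\ge e^\omega$, we have
\[
|u_n|^2\ge e^{n(\omega-\omega^2/g^2)}|u_0|^2\ge e^{ng^2/8}|u_0|^2,\qquad\text{and so}\qquad\|x_n\|\ge\frac{g^4e^{ng^2/16}}{16(1+\gamma_{-1})}.
\]
If $\gamma_n^2\ge64(\log n)/n$ for infinitely many $n$, then $(x_n)$ is unbounded.
\end{proof}

\section{Comparison with Other Methods}\label{s:compare}

\paragraph{Combettes--Pesquet.}
The method of \cite{CP} applies FBF to a primal-dual operator such as \eqref{e:KT}. It stores two vectors and evaluates two resolvents per iteration. If it is applied to $\mathcal K+\delta\Id$ with a fixed admissible step size, the one-step inequality of \cite{Tseng} gives a contraction factor $1-c\delta$ with an absolute constant $c>0$. Taking $\delta$ of order $\eps$ attains accuracy $\eps$ in $O(\eps^{-1}\log(1/\eps))$ iterations. By Theorem~\ref{t:lower}, giving up the second vector costs a factor of order at least $\eps^{-1/3}$, and no fixed number of extra resolvents fully compensates for it.

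\paragraph{Ryu--V\~u and Rieger--Tam.}
FRDR \cite{RV} and the two methods of \cite{RT} evaluate $C$ once per iteration and converge weakly with constant step sizes. They carry information from earlier iterations in additional vectors. Their analyses give square-summable residuals, and hence $O(\eps^{-2})$ iterations for the best iterate. Theorem~\ref{t:upper} gives a smaller bound with one vector, but it fixes the target accuracy in advance and uses a small step size.

\paragraph{Ring and graph methods.}
The methods of \cite{AMTT,DTT} handle monotone Lipschitz terms with minimal lifting when there are at least three set-valued operators. To apply them to \eqref{e:prob}, one adds a zero operator, and two vectors are stored.

\paragraph{Accelerated methods.}
Accelerated fixed-point methods can be applied to \eqref{e:prob} in the primal-dual space; see, for example, \cite{NNT}. They use lifting and coefficients that vary with $n$, so they fall outside Definition~\ref{d:scheme}.

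\section{Conclusions}

We determined the complexity of fixed-coefficient splitting without lifting for two maximal monotone operators and one monotone Lipschitz operator. With $r$ resolvents per iteration, it is of order $\eps^{-1-1/(2r-1)}\log(1/\eps)$, and regularized FDRF attains it. The method that Ryu and V\~u set aside is therefore, after regularization, optimal among such methods with its memory and its cost per iteration. Without regularization, it converges with step sizes of order $n^{-1/2}$ when $A+B$ is maximal.

Some questions remain open. Theorem~\ref{t:lower} does not cover coefficients that vary freely from one iteration to the next. We have not determined whether the maximality assumption in Theorem~\ref{t:var} can be dropped. Finally, a factor $\sqrt{\log n}$ separates the step sizes of Theorem~\ref{t:var} from the upper limit in Theorem~\ref{t:window}.

\end{document}
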